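# The Price of Dimension for the Frank-Wolfe Method over $\ell_p$, Schatten and Group Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Hazan proved that the Frank-Wolfe method converges at the rate $1/t^2$ when the objective and the feasible set are strongly convex. Their main examples are $\ell_p$, Schatten and group-norm balls with $1<p\le 2$. For a Euclidean objective over the $\ell_p$ ball in $\mathbb R^n$, their bound contains the factor $\Lambda=n^{2/p-1}$. We ask whether the method really pays this factor.

We show that it does, even on simple random instances. For every $p<2$, Euclidean projection onto the ball with exact line search can stall at an error of order $1/\Lambda$ for order $\Lambda$ iterations. This happens with probability tending to one, both from a uniformly random start and from the origin. Hence no dimension-free rate better than $1/t$ holds. We also determine the worst-case error at every horizon. For $\beta$-smooth objectives of condition number $\kappa$ over the unit $\ell_p$ ball, it is $\beta\min\{1/t,\ \kappa\Lambda/((p-1)^2t^2)\}$ up to absolute constants. Corresponding results hold for Schatten and group balls.

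## 1. Introduction

The Frank-Wolfe (FW) method (Frank & Wolfe, 1956) minimizes a smooth convex function over a convex set using one linear minimization per iteration. In general its error after $t$ iterations is $O(1/t)$. Garber & Hazan (2015) improved this to $O(1/t^2)$ for strongly convex objectives over strongly convex sets. They also gave three families of such sets with explicit linear minimization: $\ell_p$ balls, Schatten balls and group-norm balls.

The dimension does not appear in their theorem, but it enters when the theorem is applied to these sets. Take $f(x)=\frac12\|x-y\|_2^2$ over the $\ell_p$ ball, and put $\Lambda=n^{2/p-1}$. In the Euclidean norm the objective is perfectly conditioned, but the strong convexity parameter of the ball is of order $\Lambda^{-1/2}$. In the $\ell_p$ norm the ball has a dimension-free parameter, but the objective has condition number $\Lambda$. Either way the bound is of order $\Lambda/t^2$, which improves on $1/t$ only after $\Lambda$ iterations.

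This could be an artifact of passing between two norms, since FW with exact line search does not refer to any norm. So we ask: *does the curvature of these balls give FW any speedup that is independent of the dimension, at least on random instances?*

The answer is no. The cause is an interaction between sparse and dense vectors. When a few coordinates of the gradient are large, the linear oracle returns a point of large Euclidean norm, and the step is short. The line search then overshoots in those coordinates, so they remain large or become large again. Meanwhile the dense part of the error hardly changes. We prove that this persists for order $\Lambda$ iterations under a few norm inequalities, which natural random instances satisfy.

A second argument shows that the Garber–Hazan bounds for $\ell_p$ and Schatten balls are tight simultaneously in $t$, the dimension, $p$ and the condition number.

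### 1.1. Related Work

On polytopes, slow convergence is classical. It comes from zigzagging (Canon & Cullum, 1968) or from the sparsity of the iterates (Jaggi, 2013). The sparsity argument does not apply when $p>1$, since the oracle can return dense vectors.

FW converges linearly over a strongly convex set if the gradient is bounded away from zero (Levitin & Polyak, 1966). It also does so if a strongly convex objective has an interior optimum (Guélat & Marcotte, 1986). Kerdreux et al. (2021) extended the fast rates to uniformly convex sets, and Wirth et al. (2023) to predetermined step sizes. Pokutta (2026a) proved $o(1/t)$ rates for fixed instances under a curvature condition on the set. Our results concern how long one must wait, in high dimension, before such rates take effect.

The closest work is Halbey et al. (2026a), who proved an $\Omega(1/t^2)$ bound over the Euclidean ball and left the dependence on the problem parameters open. We borrow their idea of building a slow trajectory backwards in Section 4. Halbey et al. (2026b) treat $\ell_p$ balls with $p\ge3$. The slow trajectories on the Euclidean ball are fragile. Halbey et al. (2026a) observe much faster convergence from ordinary starts, and Pokutta (2026b) shows that the starts obeying a particular slow envelope have measure zero. In contrast, the bounds of our Theorem 2 hold with probability tending to one.

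Grimmer & Liu (2026) and Pokutta (2026b,c) give lower bounds for general linear-oracle methods, using specially constructed sets. Our bounds are for FW on the standard balls, and they cannot extend to all such methods. The gauge-based variant of Abernethy et al. (2018), which applies the oracle to accumulated gradients, has a dimension-free $1/t^2$ rate on these balls (see also Wang et al., 2021).

| Reference | Feasible set | Start | Error of FW |
|---|---|---|---|
| Garber & Hazan (2015) | $\ell_p$, Schatten, group | any | $O(\min\{1/t,\Lambda/t^2\})$ |
| Halbey et al. (2026a) | Euclidean ball | constructed | $\Omega(1/t^2)$ |
| Theorem 2 | $\ell_p$, Schatten, $p<2$ | random, or the origin | $\Omega(1/t)$ at $t\asymp\Lambda$ |
| Theorem 3 | $\ell_p$, Schatten, group | constructed | $\Omega(\min\{1/t,\Lambda/t^2\})$ |

*Table 1. Bounds for Euclidean projection, omitting factors that depend only on the norm exponents.*

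## 2. Preliminaries

### 2.1. Smoothness, Strong Convexity and the Three Families of Balls

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Objectives are $\alpha$-strongly convex and $\beta$-smooth in this norm:
$$\tfrac\alpha2\|x-z\|^2\le f(z)-f(x)-\nabla f(x)\cdot(z-x)\le\tfrac\beta2\|x-z\|^2 .$$
Put $\kappa=\beta/\alpha$. Throughout, $s,p\in(1,2]$ and $q=p/(p-1)$.

The feasible set $\mathcal K$ is one of the unit balls in Table 2. Other radii follow by scaling. The Schatten norm is the $\ell_p$ norm of the singular values. The group norm is the $\ell_p$ norm of the $\ell_s$ norms of the rows.

| Unit ball $\mathcal K$ | $\Lambda$ | $\sigma$ |
|---|---|---|
| $\ell_p$ in $\mathbb R^n$, $n\ge2$ | $n^{2/p-1}$ | $p-1$ |
| Schatten-$p$ in $\mathbb R^{m\times n}$, $m,n\ge2$ | $\min(m,n)^{2/p-1}$ | $p-1$ |
| Group $\ell_{s,p}$ in $\mathbb R^{m\times n}$, $m\ge2$ | $n^{2/s-1}m^{2/p-1}$ | $\frac{(s-1)(p-1)}{s+p-2}$ |

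*Table 2. Each ball has Euclidean diameter $2$ and Euclidean inradius $\Lambda^{-1/2}$.*

Each ball is $\sigma\Lambda^{-1/2}$-strongly convex in the Euclidean norm (Garber & Hazan, 2015, Corollaries 1 and 2 and Lemma 8). In their Lemma 8 the exponents of $m$ and $n$ are printed with the opposite sign. The norm comparison in its proof gives the value used here.

### 2.2. The Frank-Wolfe Algorithm

From $x_0\in\mathcal K$, the method iterates
$$g_t=\nabla f(x_t),\qquad v_t=\arg\min_{v\in\mathcal K}g_t\cdot v,\qquad x_{t+1}=x_t+\eta_t(v_t-x_t).$$
The minimizer $v_t$ is unique when $g_t\ne0$. Write $h_t=f(x_t)-\min_{\mathcal K}f$ and $G_t=g_t\cdot(x_t-v_t)$. We consider two rules for $\eta_t\in[0,1]$:

- The *short step*, used by Garber and Hazan, minimizes $-\eta G_t+\frac\beta2\eta^2\|v_t-x_t\|^2$.
- *Exact line search* minimizes $f(x_t+\eta(v_t-x_t))$.

For $f(x)=\frac12\|x-y\|^2$ and $\beta=1$ the rules coincide.

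**Theorem 1** (Garber & Hazan, 2015, Theorems 1 and 2)**.** *There is an absolute constant $C$ such that, for each ball in Table 2, either rule and all $t\ge1$,*
$$h_t\le C\beta\min\Big\{\frac1t,\ \frac{\kappa\Lambda}{\sigma^2t^2}\Big\}.$$

They state these bounds for the short step. Their proofs use only upper bounds on the error after one step, so they also apply to exact line search.

### 2.3. Our Results

**Theorem 2.** *Fix $p\in(1,2)$, let $\Lambda=n^{2/p-1}$, and run FW with exact line search on $f(x)=\frac12\|x-y\|^2$. In each setting below there is $c>0$, independent of $n$, such that the conclusion holds with probability tending to one as $n\to\infty$.*

*(i) Random start. Let $\mathcal K$ be the $\ell_p$ ball and let $x_0$ be uniform in $\mathcal K$. For every $1\le k\le n/(\log n)^q$ and every $k$-sparse $y$ with $\|y\|_q\ge1/\Lambda$ and $\|y\|\le ck^{1/2-1/p}$,*
$$h_t\ge c/\Lambda\qquad\text{for all }t\le c\,(n/k)^{2/p-1}.$$

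*(ii) Random matrix. Let $\mathcal K$ be the Schatten ball in $\mathbb R^{n\times n}$ and let $y=0$. Let $x_0$ be a matrix of independent uniform $[0,1]$ entries, rescaled to have Schatten norm one. Then $h_t\ge c/\Lambda$ for all $t\le c\Lambda$.*

*(iii) Signal plus noise. Let $\mathcal K$ be the $\ell_p$ ball, $x_0=0$ and $y=ae_1+\nu n^{-1/p}Z$, with $Z$ a standard Gaussian vector. Here $\nu>0$ is any fixed number, and $a>0$ is any fixed number below a threshold depending on $p$ and $\nu$. Then $h_t\ge c/\Lambda$ for all $t\le c\Lambda$.*

At $t=\lfloor c\Lambda\rfloor$, with $k=1$ in part (i), each part gives $h_t=\Omega(1/t)$. This is the rate guaranteed with no strong convexity at all. In part (iii), the point $y$ lies outside the ball when $\nu$ is large, so the result includes active constraints.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For each ball in Table 2, all $0<\alpha\le\beta$, either rule and every $T\ge1$, there are a quadratic $f$ with $\alpha I\preceq\nabla^2f\preceq\beta I$ and a start $x_0\in\mathcal K$ such that*
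$$h_T\ge c\beta\min\Big\{\frac1T,\ \frac{\kappa\Lambda}{(p-1)^2T^2}\Big\}.$$

Theorems 1 and 3 match up to an absolute constant for $\ell_p$ balls, Schatten balls, and group balls with $s\ge p$. For group balls with $s<p$, they match up to a factor depending only on $s$ and $p$.

## 3. Proof of Theorem 2

In this section $p<2$, so $q>2$. Until Section 3.4, $\mathcal K$ is the $\ell_p$ ball and $f(x)=\frac12\|x-y\|^2$. Within one iteration we drop the index $t$ and write $x^+,g^+$ for $x_{t+1},g_{t+1}$. The $i$th coordinate of $x$ is $x(i)$. Then $g=x-y$ and
$$v(i)=-\operatorname{sgn}(g(i))\Big(\frac{|g(i)|}{\|g\|_q}\Big)^{q-1},\qquad G=g\cdot x+\|g\|_q\le2\|g\|_q .\tag{1}$$
The step is $\eta=\min\{1,G/\|v-x\|^2\}$, so
$$\|g\|^2-\|g^+\|^2\ \ge\ \eta G\ \ge\ \eta^2\|v-x\|^2.\tag{2}$$

We first explain the scales. A vector with entries of size $n^{-1/p}$ has $\ell_p$ norm one. Its $\ell_q$ norm and its squared Euclidean norm both equal $\varepsilon=1/\Lambda$. If $g$, $x$ and $v$ all look like this, then $G$ and $\|v-x\|^2$ are both of order $\varepsilon$, and the step has constant length.

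Now raise one coordinate of $g$ to size $\varepsilon$. This adds only $O(\varepsilon^2)$ to the objective. But by (1), that coordinate of $v$ now has constant size, and the step shrinks to $O(\varepsilon)$. We must show that the method cannot get rid of this obstruction.

Split the coordinates into a set $S$ of size $k$ and its complement $B$, the *bulk*. Subscripts $S$ and $B$ denote restrictions. Define
$$M(i)=|x_0(i)|+|y(i)|\quad(i\in B),\qquad H_t=\sum_{j<t}\eta_j .$$

### 3.1. A Balance Identity

After a line search, the new gradient is orthogonal to the search direction. If the bulk barely moves, the coordinates in $S$ have to produce this orthogonality.

**Lemma 1.** *Suppose that $|g(i)|\le M(i)$ on $B$, that $\eta\le\frac14$, and that*
$$0<8\|M\|_\infty^{q-2}\le\|v-x\|^2\,\|g\|_q^{q-2}.\tag{3}$$
*Then $|g^+(i)|\le M(i)$ on $B$. Moreover, for some $\lambda\in[\frac12,1]$,*
$$g^+_S\cdot(v_S-x^+_S)=g^+_B\cdot x^+_B+\lambda\omega+\eta\,y_B\cdot v_B,\qquad\text{where }\omega=\frac{\|g_B\|_q^q}{\|g\|_q^{q-1}}.\tag{4}$$

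*Proof.* Since $\eta\le2\|g\|_q/\|v-x\|^2$, (1) and (3) give $\eta|v(i)|\le|g(i)|/4$ on $B$. Also $g^+=(1-\eta)g+\eta v-\eta y$. Therefore, on $B$,
$$g^+(i)=\lambda_i\,g(i)-\eta\,y(i)\qquad\text{with }\tfrac12\le\lambda_i\le1-\eta .$$
This proves the first claim. Since $-g(i)v(i)\ge0$ and $-g_B\cdot v_B=\omega$, it also gives
$$-g_B^+\cdot v_B=\lambda\omega+\eta\,y_B\cdot v_B .$$
Because $\eta<1$, we have $g^+\cdot(v-x^+)=0$. Splitting this inner product over $S$ and $B$ gives (4). ∎

### 3.2. Dense Starting Points

Let $\chi=k^{1/p-1/2}$, so that $\chi^2=k^{(q-2)/q}$. Vectors supported on $S$ satisfy $\|z\|_p\le\chi\|z\|$ and $\|z\|\le\chi\|z\|_q$.

**Lemma 2.** *For every $A\ge1$ there is $c=c(p,A)>0$ such that the following holds for all $\varepsilon>0$. Suppose that*

*(a) $\|M\|_p\le A$, $\ \|M\|_q\le A\varepsilon$ and $\|M\|_\infty\le c\,\varepsilon k^{-1/q}$;*

*(b) $(g_0)_B\cdot(x_0)_B\ge\varepsilon/A$;*

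*(c) $\|(g_0)_S\|_q\ge\varepsilon/A$ and $\chi\big(\|(x_0)_S\|+\|y_S\|\big)\le c$.*

*Then $h_t\ge\varepsilon/(16A^3)$ for all $t\le c/(\chi^2\varepsilon)$.*

*Proof.* Let $\rho=(1+8A^2)^{1-q}$, so $\rho\le1/(8A^2)$. We take $c\le\rho/4$ and decrease it twice below. We prove by induction that, for $t\le c/(\chi^2\varepsilon)$,
$$H_t\le\frac\rho8,\qquad|g_t(i)|\le M(i)\ \text{ on }B,\qquad\|(g_t)_S\|_q\ge\frac{\varepsilon}{8A}.\tag{5}$$
All three statements hold at $t=0$.

*Consequences of (5).* The first statement gives $\|x-x_0\|_p\le\rho/4$. With the second statement and Hölder's inequality,
$$\big|g_B\cdot x_B-(g_0)_B\cdot(x_0)_B\big|=\big|(x-x_0)_B\cdot(g+x_0)_B\big|\le\tfrac\rho4\cdot2A\varepsilon .$$
So the first two statements alone imply
$$g_B\cdot x_B\ge\frac{\varepsilon}{2A}.\tag{6}$$
They also give $\|g_B\|^2\le\|M\|_p\|M\|_q\le A^2\varepsilon$ and $\|x_S\|_p\le c+\rho/4\le\rho/2$.

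The third statement gives $\|g\|_q\le(1+8A^2)\|g_S\|_q$, so $\|v_S\|_p=(\|g_S\|_q/\|g\|_q)^{q-1}\ge\rho$. It follows that
$$\|v-x\|\ge\frac{\rho}{2\chi},\qquad G\ge\|g\|_q-\|g_S\|_q\|x_S\|_p\ge\frac{\|g_S\|}{2\chi}.\tag{7}$$

Now assume (5) at times $0,\dots,t$, where $t+1\le c/(\chi^2\varepsilon)$.

*The total step length.* Since $\|g_j\|$ is nonincreasing, the times $j\le t$ with $\|g_j\|^2>2A^2\varepsilon$ form an initial segment. At these times $\|(g_j)_S\|\ge\|g_j\|/\sqrt2$, so (2) and (7) give
$$\eta_j\le\frac{2\|g_j\|\,(\|g_j\|-\|g_{j+1}\|)}{G_j}\le4\sqrt2\,\chi\,(\|g_j\|-\|g_{j+1}\|).$$
If the segment is nonempty, its steps sum to at most $4\sqrt2\chi\|g_0\|\le8\chi\|(g_0)_S\|\le8c$.

For the remaining times, (2) and (7) give $\sum\eta_j^2\le8A^2\varepsilon\chi^2/\rho^2$. By the Cauchy–Schwarz inequality,
$$H_{t+1}\le8c+\frac{A\sqrt{8c}}{\rho},$$
which is at most $\rho/8$ for small $c$.

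*The bulk.* By (a), the middle term of (3) is at most $8(c\varepsilon)^{q-2}/\chi^2$. By (5) and (7), the right side is at least $\rho^2(\varepsilon/8A)^{q-2}/(4\chi^2)$. Since $q>2$, condition (3) holds for small $c$. Lemma 1 gives the second statement of (5) at time $t+1$. Hence (6) also holds at that time.

*The coordinates in $S$.* Use (4), together with $\omega\ge0$ and $\|v_S-x_S^+\|_p\le2$:
$$2\|g_S^+\|_q\ge\frac{\varepsilon}{2A}-\frac\rho8A\varepsilon\ge\frac{\varepsilon}{4A}.$$
This completes the induction.

*The error.* Multiplying the bulk of $x$ by $1-\theta$, with $\theta=1/(4A^2)$, preserves feasibility. Also $\|x_B\|^2\le\|x_B\|_p\|x_B\|_q\le2A\varepsilon$. By (6),
$$h_t\ge\theta\,g_B\cdot x_B-\tfrac12\theta^2\|x_B\|^2\ge\frac{\varepsilon}{16A^3}.\qquad∎$$

For example, take $x_0=n^{-1/p}(1,\dots,1)$. If $y=0$, the method finishes in one step. If $y=e_1/\Lambda$ and $n$ is large, Lemma 2 shows that a constant fraction of the initial error remains for order $\Lambda$ steps.

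### 3.3. Starting at the Origin

At the origin, hypothesis (b) fails, and the line search can make $g_S$ small. For a single signal coordinate we show that $g_S$ then alternates between large and small values, and that both cases force a short step.

**Lemma 3.** *For every $A\ge1$ there is $a_0=a_0(p,A)>0$ such that the following holds. Let $0<a\le a_0$ and $0<\varepsilon\le a^3$. Let $x_0=0$ and $y=ae_1+b$, where $b(1)=0$ and*
$$\|b\|_p\le A,\qquad\|b\|_q\le A\varepsilon,\qquad\|b\|^2\ge\varepsilon/A,\qquad\|b\|_\infty\le a^{3/(q-2)}\varepsilon .$$
*Then $h_t\ge\varepsilon/(8A^2)$ for all $t\le a^4/\varepsilon$.*

*Proof.* Take $S=\{1\}$, so $M=|b|$ on $B$. Inequalities below hold for $a$ sufficiently small in terms of $p$ and $A$. We use $p(q-1)=q$ and $p/2<1<q/2$.

We prove by induction that, for $t\le a^4/\varepsilon$, we have $H_t\le6Aa$, $\ |g_t(i)|\le M(i)$ on $B$, and
$$|g_t(1)|\ge a^{-p/2}\varepsilon\quad(t\text{ even}),\qquad|g_t(1)|\le a^{p/2}\varepsilon\quad(t\text{ odd}).\tag{8}$$
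These statements hold at $t=0$.

*Consequences of the induction hypothesis.* We have $\|x\|_p\le H_t\le6Aa$, so
$$-g\cdot b=\|b\|^2-x\cdot b\ge\tfrac12\|b\|^2 .\tag{9}$$
By Hölder's inequality, $\varepsilon/(2A^2)\le\|g_B\|_q\le A\varepsilon$.

At even times, (1) and (8) give
$$|v(1)|\ge\tfrac34,\qquad\omega\le A^qa^{q/2}\varepsilon\le a\varepsilon,\qquad\|v-x\|\ge\tfrac12 .$$
At odd times they give
$$|v(1)|\le(2A^2)^{q-1}a^{q/2}\le\frac a4,\qquad\omega\ge\frac{\varepsilon}{4A^2},\qquad\|v-x\|\ge\frac a2 .$$
The last inequality uses $x(1)=a+g(1)\ge3a/4$.

Now assume the hypothesis at times $0,\dots,t$, where $t+1\le a^4/\varepsilon$.

*The total step length.* Since $\|g_0\|^2\le a^2+A^2\varepsilon$, (2) gives $\eta_0\le2\|g_0\|\le3a$. If $t\ge1$, then $\|g_1\|^2\le\varepsilon^2+A^2\varepsilon\le2A^2\varepsilon$. So (2) and the Cauchy–Schwarz inequality give
$$\sum_{j=1}^t\eta_j\le\frac{\sqrt{8A^2\varepsilon t}}{a}\le3Aa .$$
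Thus $H_{t+1}\le6Aa$, and in particular $\|x^+\|_p\le 6Aa$.

*The alternation.* Condition (3) holds because $8a^3\le(a^2/4)(2A^2)^{2-q}$. Lemma 1 preserves the bound on the bulk and gives
$$g^+(1)\,\big(v(1)-x^+(1)\big)=\lambda\omega+E,\qquad|E|\le12A^2a\varepsilon .$$
If $t$ is even, then $|v(1)-x^+(1)|\ge\frac12$, so
$$|g^+(1)|\le26A^2a\varepsilon\le a^{p/2}\varepsilon .$$
If $t$ is odd, then $|v(1)-x^+(1)|\le7Aa$ and $\lambda\omega+E\ge\varepsilon/(9A^2)$, so
$$|g^+(1)|\ge\frac{\varepsilon}{63A^3a}\ge a^{-p/2}\varepsilon .$$
This completes the induction.

*The error.* With $\theta=1/(2A)$, the point $x+\theta b$ is feasible. By (9),
$$h_t\ge\tfrac12\theta(1-\theta)\|b\|^2\ge\frac{\varepsilon}{8A^2}.\qquad∎$$

### 3.4. The Random Instances

*Proof of Theorem 2.* Set $\varepsilon=1/\Lambda=n^{1/q-1/p}$. The estimates below hold with probability tending to one, with constants independent of $n$.

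(i) By Barthe et al. (2005, Theorem 1), $x_0$ has the law of $Z/(\|Z\|_p^p+W)^{1/p}$. Here the coordinates of $Z$ are independent with density proportional to $e^{-|z|^p}$, and $W$ is an independent standard exponential variable. The law of large numbers and a union bound give
$$\|x_0\|^2\asymp\varepsilon,\qquad\|x_0\|_q\asymp\varepsilon,\qquad\|x_0\|_\infty=O\big((\log n/n)^{1/p}\big).$$
The last estimate implies, uniformly over sets $S$ of size $k\le n/(\log n)^q$,
$$k^{1/q}\|x_0\|_\infty=o(\varepsilon),\qquad\|(x_0)_S\|^2=o(\varepsilon),\qquad\chi\|(x_0)_S\|=o(1).$$
Choose $S$ to contain the support of $y$. Then $y_B=0$ and $\|(g_0)_S\|_q\ge\|y\|_q-o(\varepsilon)\ge\varepsilon/2$. So Lemma 2 applies with $A$ depending only on $p$. Finally, $1/(\chi^2\varepsilon)=(n/k)^{2/p-1}$.

(ii) Write $x_0=U\operatorname{diag}(z)V^\top$ for a singular value decomposition. On matrices $U\operatorname{diag}(\cdot)V^\top$, the Schatten oracle acts as the $\ell_p$ oracle on the diagonal (Garber & Hazan, 2015, Lemma 7). The run therefore has the same errors as the run over the $\ell_p$ ball from $z$, with $y=0$.

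Before rescaling, the matrix is $Q=J/2+W$, where $J$ is the all-ones matrix and $W$ has independent, centered, bounded entries. Such a matrix satisfies $\|W\|_{\rm op}=O(\sqrt n)$ (Vershynin, 2018, Theorem 4.4.5), and $\|W\|^2\asymp n^2$. Since $J$ has rank one, Weyl's inequalities for singular values give
$$\sigma_1(Q)\asymp n,\qquad\sigma_2(Q)=O(\sqrt n),\qquad\sum_{i\ge2}\sigma_i(Q)^2\ge\sum_{i\ge3}\sigma_i(W)^2\asymp n^2 .$$
Hence $\sum_{i\ge2}\sigma_i(Q)^p\asymp n^{1+p/2}$, and the Schatten norm of $Q$ is of order $n^{1/2+1/p}$. With $S=\{1\}$, we obtain
$$z(1)\asymp\sqrt\varepsilon,\qquad\|z_B\|_\infty=O(n^{-1/p}),\qquad\|z_B\|^2\asymp\varepsilon .$$
These estimates imply the hypotheses of Lemma 2 for large $n$.

(iii) Let $b$ be $y$ with its first coordinate set to zero. Then
$$\|b\|_p\asymp1,\qquad\|b\|_q\asymp\varepsilon,\qquad\|b\|^2\asymp\varepsilon,\qquad\|b\|_\infty=O(n^{-1/p}\sqrt{\log n})=o(\varepsilon),$$
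with constants depending on $p$ and $\nu$. Apply Lemma 3 with $y(1)=a+o(1)$ in place of $a$. ∎

## 4. Proof of Theorem 3

Each ball in Table 2 has a planar section that FW does not leave, whose boundary has a long arc of curvature about $(p-1)\Lambda^{-1/2}$. We first show that any such arc supports a slow trajectory. By scaling the objective, we may assume $\beta=1$.

**Lemma 4.** *Let $\mathcal C\subset\{(\xi,\zeta):\zeta\ge0\}$ be compact and convex. Suppose its boundary contains the graph of a $C^2$ function $\psi$ on $[-\ell,\ell]$ with*
$$\psi(0)=\psi'(0)=0,\qquad0<\gamma\le\psi''\le L\gamma,\qquad\gamma\ell\le1 .$$
*Let $\theta=1/(3000L^2)$, $\alpha\in(0,1]$ and $T\ge1$. Define*
$$f(\xi,\zeta)=\tfrac12\xi^2+\tfrac\alpha2\zeta^2+D\zeta,\qquad D=\frac{\theta}{\gamma T}.$$
*For either rule there is a start in $\mathcal C$ such that*
$$h_T\ge\theta^2\min\Big\{\frac{\ell^2}{T},\ \frac1{\alpha\gamma^2T^2}\Big\}.$$

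*Proof.* Put
$$\delta=\min\{D/\alpha,\ \theta\gamma\ell^2\},\qquad w=\sqrt{\delta/\gamma},\qquad\lambda(\zeta)=\alpha\zeta+D .$$
Then $2w<\ell$ and $\gamma\delta\le\theta$. Also $D\le\lambda\le3D$ on $[0,2\delta]$. Consider the rectangle
$$R=\{(\xi,\zeta):\ |\xi|\le6L\gamma wD,\ \ \delta\le\zeta\le2\delta\}.$$
On $R$ we have $|\xi|\le6L\theta w$, and hence $\psi(\xi)\le\delta$. Since $\psi(\pm2w)\ge2\delta$, each point of $R$ lies on a horizontal chord of the graph. Thus $R\subset\mathcal C$.

We claim that every $x'=(\xi',\zeta')\in R$ with $(1+\frac1{2T})\zeta'\le2\delta$ is the FW successor of some $x=(\xi,\zeta)\in R$ with $\zeta\le(1+\frac1{2T})\zeta'$. By reflection, assume $\xi'\ge0$.

*Candidate predecessors.* Let $a_-=w/(12L)$, and let $a_+\in(0,2w]$ solve $\psi(a_+)=\zeta'$. Since $\psi(a_-)\le\delta/288$, we have $a_-<a_+$. For $a\in[a_-,a_+]$ define
$$v=(a,\psi(a)),\qquad b=\zeta'-\psi(a),\qquad\mu=\frac{\xi'+\psi'(a)\lambda(\zeta')}{a-\xi'-\alpha\psi'(a)b},\qquad x=x'+\mu(x'-v).$$
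Here $0\le b\le\zeta'\le2\delta$ and $0<\psi'(a)\le2L\gamma w$. The numerator of $\mu$ lies in $(0,12L\gamma wD]$. Its denominator is at least $w/(12L)-10L\theta w\ge w/(24L)$. Therefore
$$0<\mu\le288L^2\gamma D\le\frac1{2T},\qquad\mu b\le576L^2\theta D\le\frac D5.\tag{10}$$

The height of $x$ is $\zeta=\zeta'+\mu b$, which lies between $\zeta'$ and $(1+\frac1{2T})\zeta'$. The choice of $\mu$ gives $\xi=-\psi'(a)\lambda(\zeta)$. Hence $x\in R$ and
$$\nabla f(x)=\lambda(\zeta)\,(-\psi'(a),1).$$
This is an inner normal of $\mathcal C$ at $v$. As $\psi$ is strictly convex, $v$ is the unique oracle answer at $x$. Moreover $x'=x+\eta(v-x)$ with $\eta=\mu/(1+\mu)\in(0,1)$.

*Choosing the candidate.* Exact line search selects this $\eta$ if $\nabla f(x')\cdot(v-x')=0$. The short step selects it if $(\nabla f(x)+x'-x)\cdot(v-x')=0$. These conditions read $\Phi(a)=0$, where
$$\Phi(a)=\xi'(a-\xi')-\big(\lambda(\zeta')-\tau\mu b\big)\,b,$$
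with $\tau=0$ and $\tau=1-\alpha$ respectively.

The function $\Phi$ is continuous, and $\Phi(a_+)\ge0$ because $b=0$ there. At $a_-$ we have $b\ge0.99\delta$, so (10) gives
$$\Phi(a_-)\le\tfrac12D\delta-\tfrac45D\cdot0.99\,\delta<0 .$$
Thus $\Phi$ has a zero, which proves the claim.

Set $x_T=(0,\delta)$. Since $(1+\frac1{2T})^T<2$, we can apply the claim $T$ times to obtain $x_0$. The minimum of $f$ over $\mathcal C$ is $f(0,0)=0$. Therefore $h_T\ge D\delta$, which is the stated bound. ∎

*Proof of Theorem 3.* Let $e$ be the first coordinate vector, or the matrix unit in position $(1,1)$. Define $u$ as follows, scaling it to lie on the boundary of $\mathcal K$:

- For the $\ell_p$ ball, $u$ is proportional to $(0,1,\dots,1)$.
- For the Schatten ball, $u$ is diagonal, with diagonal proportional to $(0,1,\dots,1)$.
- For the group ball, the first row of $u$ is zero and all other entries are equal and positive.

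In each case $e\perp u$, and $\varepsilon:=\|u\|^2$ satisfies $1/\Lambda\le\varepsilon\le\min\{1,2/\Lambda\}$. For $P=\operatorname{span}\{e,u\}$,
$$\mathcal K\cap P=\{ae+bu:\ |a|^p+|b|^p\le1\}.\tag{11}$$
The explicit oracles (Garber & Hazan, 2015, Lemmas 5, 7 and 9) map nonzero elements of $P$ into $P$.

In orthonormal coordinates on $P$, the boundary of (11) contains the graph of
$$\phi(a)=\sqrt\varepsilon\,(1-a^p)^{1/p},\qquad\tfrac14\le a\le\tfrac34 .$$
Let $\gamma_0=(p-1)\sqrt\varepsilon\le1$. On this interval $|\phi'|\le2$ and
$$|\phi''(a)|=\gamma_0\,a^{p-2}(1-a^p)^{1/p-2}\in[\gamma_0,32\gamma_0].$$
So the curvature lies in $[\gamma_0/12,32\gamma_0]$.

Take tangent and inner normal coordinates at the point with $a=\frac12$. Within arc length $1/64$ of this point, the tangent turns by at most half a radian. Hence $\mathcal K\cap P$ satisfies the hypotheses of Lemma 4 with $\ell=1/100$, $\gamma=\gamma_0/12$ and $L=576$.

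Let $f_P$ be the objective from that lemma, and let $\Pi$ be the orthogonal projection onto $P$. Define
$$f(x)=f_P(\Pi x)+\tfrac12\|x-\Pi x\|^2 .$$
Its Hessian has eigenvalues $\alpha$ and $1$, and its gradient at a point of $P$ lies in $P$. So FW over $\mathcal K$ follows the planar trajectory. Since $\min_{\mathcal K}f\le\min_{\mathcal K\cap P}f$, its error is at least the planar error. The theorem follows from $\gamma^2\le(p-1)^2/\Lambda$. ∎

## 5. Extension to Other Step Sizes

Garber and Hazan allow the short step to be measured in any norm, and the norm $\|\cdot\|_{\mathcal K}$ of the ball is a natural choice. Another common rule is $\eta_t=2/(t+2)$. Neither gives a dimension-free rate better than $1/t$.

**Proposition 1.** *Let $\mathcal K$ be a ball in Table 2, let $e,u$ be as in Section 4, and let $f(x)=\frac12\|x-u\|^2$. Then $h_t\ge1/(3\Lambda)$ for all $t\le\Lambda/120$ in both of the following cases:*

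*(a) $x_0=0$, with the short step measured in $\|\cdot\|_{\mathcal K}$;*

*(b) $x_0=e$, with $\eta_t=2/(t+2)$.*

*Proof.* The iterates stay in $P$, so write $x_t=\xi_te+w_tu$. It suffices to prove $h_t\ge\varepsilon/3$ for $t\le T$, where $1\le T\le1/(60\varepsilon)$.

(a) The smoothness constant of $f$ in $\|\cdot\|_{\mathcal K}$ is $1$. By induction, $\xi_t=0$, $v_t=u$ and $\eta_t=\varepsilon$. Hence $h_t=\frac\varepsilon2(1-\varepsilon)^{2t}\ge\varepsilon/3$.

(b) Let $z_t=|\xi_t|/(\varepsilon(1-w_t))$. By (11), $v_t=-\operatorname{sgn}(\xi_t)U_te+V_tu$, where
$$U_t=(1+z_t^{-q})^{-1/p},\qquad V_t=(1+z_t^q)^{-1/p}.$$
If $z_t\ge20$, then $U_t\ge0.99$ and $V_t\le0.05$.

Put $b_t=(-1)^t\,t(t+1)\xi_t/2$. We show that $b_t\ge t/3$ for $t\le T$. As long as this holds, $\xi_t$ has sign $(-1)^t$ and $|\xi_t|\ge1/(3T)$. It follows inductively that $z_t\ge20$, that $0\le w_t\le0.05$, and that
$$b_{t+1}=(t+1)U_t-b_t .$$
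We have $b_0=0$ and $b_1\ge0.99$. Suppose the claim holds up to time $t+1<T$.

If $z_{t+1}\ge z_t$, then $U_{t+1}\ge U_t$, so
$$b_{t+2}=b_t+(t+2)U_{t+1}-(t+1)U_t\ge b_t+0.99\ge(t+2)/3 .$$
Otherwise $|\xi_t|\ge0.95|\xi_{t+1}|$, that is, $b_t\ge0.95\frac{t}{t+2}b_{t+1}$. Together with $b_t+b_{t+1}\le t+1$, this gives $b_{t+1}\le(t+2)/1.95$. Hence
$$b_{t+2}\ge(t+2)(0.99-1/1.95)\ge(t+2)/3 .$$
The claim follows, and so $h_t\ge\frac\varepsilon2(1-w_t)^2\ge\varepsilon/3$. ∎

## 6. Conclusions and Open Problems

The factor $\Lambda$ in the Garber–Hazan bounds is a real cost of the Frank-Wolfe method. It is attained in the worst case at every horizon. On the random projection problems of Theorem 2, it appears as a plateau of order $\Lambda$ iterations. Several questions remain.

Our random instances contain a distinguished sparse or rank-one component. Does a plateau of polynomial length also form without one, for example when minimizing $\|x\|^2$ over the $\ell_p$ ball from a uniformly random start?

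Theorem 2 uses the separability of the projection objective. Does it extend to least squares with a Gaussian design?

Finally, our lower bounds cover the standard step-size rules. We do not know the best dimension-free rate on these balls for arbitrary step sizes, or for the fully corrective method.

## References

Abernethy, J., Lai, K. A., Levy, K. Y., and Wang, J.-K. Faster rates for convex-concave games. In *COLT*, 2018.

Barthe, F., Guédon, O., Mendelson, S., and Naor, A. A probabilistic approach to the geometry of the $\ell_p^n$-ball. *Annals of Probability*, 33, 2005.

Canon, M. D. and Cullum, C. D. A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. *SIAM Journal on Control*, 6, 1968.

Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

Garber, D. and Hazan, E. Faster rates for the Frank-Wolfe method over strongly-convex sets. In *ICML*, 2015. arXiv:1406.1305.

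Grimmer, B. and Liu, N. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

Guélat, J. and Marcotte, P. Some comments on Wolfe's 'away step'. *Mathematical Programming*, 35, 1986.

Halbey, J., Deza, D., Zimmer, M., Roux, C., Stellato, B., and Pokutta, S. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026a.

Halbey, J., Roux, C., and Pokutta, S. Curvature-dependent lower bounds for Frank-Wolfe. arXiv:2605.10595, 2026b.

Jaggi, M. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

Kerdreux, T., d'Aspremont, A., and Pokutta, S. Projection-free optimization on uniformly convex sets. In *AISTATS*, 2021.

Levitin, E. S. and Polyak, B. T. Constrained minimization methods. *USSR Computational Mathematics and Mathematical Physics*, 6, 1966.

Pokutta, S. Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026a.

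Pokutta, S. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026b.

Pokutta, S. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026c.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wang, J.-K., Abernethy, J., and Levy, K. Y. No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization. arXiv:2111.11309, 2021.

Wirth, E., Kerdreux, T., and Pokutta, S. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. In *AISTATS*, 2023.
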